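\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Symmetry Reductions of the Monge--Amp\`ere
Equation on Six Families of Convex Cones in $\R^4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Symmetry Reductions}
\institute{}
\maketitle

\begin{abstract}
Valiakhmetov, Obzherin, Chernov and Hildebrand reduced the equation
$\det F''=e^{2F}$ for the canonical barrier to an ordinary differential
equation (ODE) on six families of cones in $\R^4$, and integrated four of
these ODEs. We give a shorter proof. For the four abelian families the orbit
invariant is a linear function of the logarithm in a commutative algebra, and
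one identity gives all four ODEs in integrable form. Both nonabelian ODEs come
from one $3\times3$ Gram matrix. Positivity of the Hessian is automatic, and no
wrong values of the integration constants have to be excluded. The argument
also determines the constants for the power cones.

\keywords{Convex cones \and Monge--Amp\`ere equation \and Canonical barrier
\and Commutative algebras}
\end{abstract}

\section{Introduction}

To run an interior-point method over a convex cone one needs a computable
self-concordant barrier \cite{NN}. A natural candidate on a proper cone
$K\subset\R^n$ is the canonical barrier \cite{Fox,HilCan}, defined on the
interior $K^\circ$ by
\begin{equation}\label{eq:ma}
 \det F''=e^{2F},\qquad F''\succ0,\qquad F|_{\partial K}=+\infty .
\end{equation}
If a group of automorphisms of $K$ has orbits of codimension one, then
\eqref{eq:ma} becomes an ODE. Hildebrand \cite{HilAn} derived and solved these
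ODEs for $n=3$. Valiakhmetov, Obzherin, Chernov and Hildebrand \cite{VOCH}
derived them for six families in $\R^4$, with first integrals and parametric
solutions for the four families with abelian group. Their later paper
\cite{VOCH2} classifies the semi-homogeneous cones in $\R^4$ and leaves the ODEs
aside.

The proof in \cite{VOCH} evaluates six Hessian determinants and integrates four
ODEs one at a time. For the exponential cones it then combines positivity
inequalities with asymptotic expansions of integrals to rule out all but one
integration constant. We collect the results of \cite{VOCH} in
Theorem~\ref{thm:main} and prove them with three simplifications. One algebraic
identity (Lemma~\ref{lem:det}) yields the four abelian ODEs and explains why
they are integrable. The two nonabelian ODEs are read off together from the
equivariance of the gradient. Finally, $F''\succ0$ follows from the other
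conditions (Lemma~\ref{lem:pos}), so the barrier can be identified by checking
the growth of a scalar function. As by-products we obtain the constants for the
power cones, which \cite{VOCH} leaves undetermined, and a necessary and
sufficient boundary condition for every family.

The cones, groups, invariants and ansatzes are those of \cite{VOCH}. The
integrating factor and the parameters $\xi,\kappa$ go back to \cite{HilAn}. As
noted in \cite{VOCH}, the rotational-power cone was also treated in
\cite[Sec.~6]{HilCan}, and we claim no novelty for its barrier. Describing a
commutative linear group by a commutative algebra is a classical device
\cite{HT,KL}. The factors of our algebras match the invariant subspaces in
\cite[Sec.~5]{VOCH2}, and Hessian potentials were related to Jordan algebras in
\cite{HilPar}.

\section{Preliminaries}

A convex cone is \emph{proper} if it is closed, has interior points and
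contains no line. We write $\Aut(K)$ for its group of linear automorphisms. As
in \cite{VOCH}, we start from the theorem of Cheng and Yau that defines the
canonical barrier: \emph{on every proper convex cone, problem \eqref{eq:ma} has
exactly one smooth solution} \cite{CY80,CY82}; see \cite[Sec.~2]{HilAn} for
this formulation. Uniqueness implies
\begin{equation}\label{eq:law}
 F(gX)=F(X)-\log|\det g|
\end{equation}
for $g\in\Aut(K)$. If a smooth function $F$ obeys \eqref{eq:law} for
$g=e^{sA}$, $s\in\R$, then differentiating in $s$ and afterwards in $X$ gives
the standard identities (cf.\ \cite[Lemma~5]{VOCH2})
\begin{equation}\label{eq:euler}
 F'[AX]=-\tr A,\qquad F''[AX,v]=-F'[Av],
\end{equation}
where the derivatives are taken at $X$.

\begin{lemma}[Automatic positivity]\label{lem:pos}
Let $K\subset\R^n$ be proper. Let $F$ be smooth on $K^\circ$, obey
\eqref{eq:law} for positive homotheties, and tend to $+\infty$ at $\partial K$.
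If $\det F''$ has no zeros, then $F''\succ0$.
\end{lemma}
\begin{proof}
Let $X\in K^\circ$ minimize $F$ on a compact hyperplane section of $K$. For $v$
parallel to the section, $F'[v]=0$ and $F''[v,v]\ge0$. By \eqref{eq:euler},
$F''[X,v]=0$ and $F''[X,X]=n$. Thus $F''\succeq0$ at $X$. Being nondegenerate,
$F''$ has constant signature on $K^\circ$. \qed
\end{proof}

\section{Explicit Cone Families}

Write $X=(x,y,z,w)$ and $u=2x-y^2/z$. Each row of Table~\ref{tab:cones} gives a
function $t$, an interval $I$ and a function $F_0$. The variables appearing in
the monomial $e^{-F_0}$ are called \emph{base variables}. Put
\[
 \Omega=\{X:\ \text{all base variables are positive and } t\in I\},
 \qquad K=\cl\Omega .
\]
Cases 1--6 are, in order, the asymmetric power, rotational-power,
exponential-power, exponential-quadratic, asymmetric mixed-power and
logarithmic-parabolic cones of \cite{VOCH}, where $uz$ is denoted by $\Delta$.
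On the \emph{normal section} $X(t)$ we have $F_0=0$, and the invariant takes the
value $t$.

\begin{table}[ht]
\caption{The cones. Here $\alpha,\beta,a>0$, $0<\lambda<1$, $0<\gamma<2$, and
$p,q,r>1$ with $1/p+1/q+1/r=1$.}\label{tab:cones}
\centering\small
\renewcommand{\arraystretch}{1.4}\setlength{\tabcolsep}{4pt}
\begin{tabular}{cllllc}
\toprule
 & $t$ & $I$ & $e^{-F_0}$ & $X(t)$ & $k$\\
\midrule
1 & $w/(x^{1/p}y^{1/q}z^{1/r})$ & $(-\alpha,\beta)$
  & $x^{1+\frac1p}y^{1+\frac1q}z^{1+\frac1r}$ & $(1,1,1,t)$ & $0$\\
2 & $\sqrt{z^2+w^2}/(x^\lambda y^{1-\lambda})$ & $[0,1)$
  & $x^{1+2\lambda}y^{3-2\lambda}$ & $(1,1,t,0)$ & $0$\\
3 & $\log\frac yz-\frac xz+a\log\frac wz$ & $(0,\infty)$
  & $ywz^2$ & $(-t,1,1,1)$ & $2$\\
4 & $\log\frac yz-\frac xz-\frac{w^2}{z^2}$ & $(0,\infty)$
  & $yz^3$ & $(-t,1,1,0)$ & $3$\\
5 & $w/(u^{\gamma/2}z^{1-\gamma/2})$ & $(-\alpha,\beta)$
  & $u^{\frac{3+\gamma}2}z^{\frac{5-\gamma}2}$ & $(\frac12,0,1,t)$ & $0$\\
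6 & $\frac wz-\log\frac uz$ & $(-\infty,0)$
  & $u^{3/2}z^{5/2}$ & $(\frac12,0,1,t)$ & $\frac52$\\
\bottomrule
\end{tabular}
\end{table}

We call $\phi:I\to\R$ smooth if $\phi\circ t$ is smooth on $\Omega$. This is the
usual notion except at $t=0$ in case 2, where it forces $\dot\phi(0)=0$ and
holds for smooth functions of $t^2$. A dot stands for $d/dt$. In cases 1--4 let
$j=1,2,0,0$, respectively. Let $\tau=\log|t|$ in cases 1, 2 and $\tau=t$ in
cases 3, 4; formulas involving $\tau$ refer to $t\ne0$. Define
\[
 U=t^je^{\phi},\qquad \varphi=\log|U|,\qquad \xi=d\varphi/d\tau .
\]
Thus $\xi=j+t\dot\phi$ in cases 1, 2 and $\xi=\dot\phi$ in cases 3, 4. Finally,
let
\begin{equation}\label{eq:P}
 P(\xi)=\begin{cases}
 (\xi-1)(1+\xi/p)(1+\xi/q)(1+\xi/r)&\text{in case 1},\\
 (\xi-2)^2(1+\lambda\xi)(1+(1-\lambda)\xi)&\text{in case 2},\\
 \xi^2(1-\xi)(1-a\xi)&\text{in case 3},\\
 2\xi^3(\xi-1)&\text{in case 4}.
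 \end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
\emph{(a)} In all six cases $K$ is a proper convex cone with interior $\Omega$.
The connected three-dimensional group $G$ of Section~\ref{sec:aut} lies in
$\Aut(K)$, and $F_0$ obeys \eqref{eq:law} for $g\in G$. The $G$-orbits in
$\Omega$ are the level sets of $t$. They have codimension one, except for $t=0$
in case 2.

\emph{(b)} The canonical barrier is $F=F_0+\phi(t)$, where $\phi$ is the unique
smooth solution on $I$ of the following problem. The equation is
\begin{equation}\label{eq:ode}
 \frac{P'(\xi)}{\xi}\,\frac{d\xi}{d\tau}-P(\xi)=U^2
\end{equation}
in cases 1--4, while in cases 5 and 6 it is, respectively,
\begin{gather}
 \begin{aligned}
 (3+\gamma+\gamma t\dot\phi)\Big[&\big(15+2\gamma-\gamma^2
   +4\gamma(2-\gamma)t\dot\phi\big)\ddot\phi\\
 &-\big(6-4\gamma+2\gamma^2+\gamma(2-\gamma)t\dot\phi\big)\dot\phi^2\Big]
 =e^{2\phi},
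 \end{aligned}\label{eq:ode5}\\
 (2\dot\phi+3)\big[(16\dot\phi+15)\ddot\phi-(4\dot\phi+6)\dot\phi^2\big]
 =e^{2\phi}.\label{eq:ode6}
\end{gather}
The boundary condition is
\begin{equation}\label{eq:bc}
 \psi(t):=\phi(t)+k\log(1+|t|)\to+\infty\quad\text{at each open end of }I.
\end{equation}

\emph{(c)} Equation \eqref{eq:ode} has the first integral
\begin{equation}\label{eq:first}
 P(\xi)=U^2+cU,\qquad c\in\R,
\end{equation}
and the local parametric solutions \eqref{eq:local}. The canonical barrier has
$c=0$ in cases 2--4 and is given by \eqref{eq:sol12}, \eqref{eq:sol3} and
\eqref{eq:sol4}, respectively. In case 1 it is given by \eqref{eq:sol1}, where
$c\in(-2,2)$ is determined by $\beta/\alpha$ and has the sign of $\alpha-\beta$.
For $\alpha=\beta=1$ it is also given by \eqref{eq:sol12}.
\end{theorem}

In case 1 the quantities $P$ and $c$ of \cite{VOCH} are $pqr$ times ours. In
cases 2--4 the constant there is $-c$. In case 6, \eqref{eq:bc} implies the
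necessary condition $\phi+4\log(-t)\to+\infty$ as $t\to-\infty$ given there.

\section{Convexity and Explicit Automorphisms}\label{sec:aut}

This section proves part (a).

\paragraph{Convexity.}
The set $\Omega$ is a nonempty open cone, and $u$ is concave for $z>0$. In cases
1, 2, 5 the denominator $h$ of $t$ is a weighted geometric mean of the base
variables, hence concave. So the conditions $-\alpha h<w<\beta h$ and
$\sqrt{z^2+w^2}<h$ are convex. In cases 3, 4, 6, $\Omega$ is the cone over its
slice $z=1$. This slice is the positivity set of the concave function
$\log y-x+a\log w$, $\log y-x-w^2$ or $\log(2x-y^2)-w$. Hence $\Omega$ is convex
and $K^\circ=\Omega$.

\paragraph{Pointedness.}
In cases 3, 4, 6 the inequality $\log s\le s-1$ gives, respectively,
\begin{equation}\label{eq:bounds}
 z|t|\le y+aw-x,\qquad z|t|\le y-x-2|w|,\qquad z|t|\le 2x-w
\end{equation}
on $\Omega$, so the right-hand sides are nonnegative on $K$. Let $\pm X\in K$.
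The coordinates that are nonnegative on $K$ vanish at $X$. In cases 5, 6 this
gives $x=z=0$, and $y=0$ because $y^2\le2xz$. The remaining coordinates vanish
by \eqref{eq:bounds} applied to $\pm X$, or, in cases 1, 2, 5, because $h$ is at
most $x+y+z$, $x+y$, $2x+z$, respectively. Thus $K$ is proper.

\paragraph{Abelian groups.}
In cases 1--4 we identify $\R^4$ with a commutative algebra $\mathcal A$ as in
Table~\ref{tab:alg}. For $X\in\mathcal A$, let $\det X$ and $\tr X$ be the
determinant and trace of multiplication by $X$. The linear form $\ell$ in the
table vanishes at the unit element $\mathbf 1$.

\begin{table}[ht]
\caption{The algebras.}\label{tab:alg}
\centering\small
\renewcommand{\arraystretch}{1.3}\setlength{\tabcolsep}{4pt}
\begin{tabular}{cllll}
\toprule
 & $\mathcal A$ & $X$ & $\det X$ & $\ell(X)$\\
\midrule
1 & $\R^4$ & $(x,y,z,w)$ & $xyzw$ & $w-\frac xp-\frac yq-\frac zr$\\
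2 & $\R^2\times\mathbb C$ & $(x,y,z+iw)$ & $xy(z^2+w^2)$
  & $z-\lambda x-(1-\lambda)y$\\
3 & $\R^2\times\R[\eps]/(\eps^2)$ & $(y,w,z+x\eps)$ & $ywz^2$
  & $y-z-x+a(w-z)$\\
4 & $\R\times\R[\eps]/(\eps^3)$ & $(y,z+w\eps-\frac x2\eps^2)$ & $yz^3$
  & $y-z-x$\\
\bottomrule
\end{tabular}
\end{table}

Take logarithms factor by factor, using $\log|w|$ in case 1 and any branch in
case 2. In the last factors of cases 3 and 4,
\[
 \log(z+x\eps)=\log z+\tfrac xz\eps,\qquad
 \log\big(z+w\eps-\tfrac x2\eps^2\big)
 =\log z+\tfrac wz\eps-\tfrac12\big(\tfrac xz+\tfrac{w^2}{z^2}\big)\eps^2 .
\]
Comparing the two tables, we find in all four cases
\begin{equation}\label{eq:log}
 \tau=\ell(\log X),\qquad F_0=-\log|\det X|+j\tau .
\end{equation}

Let $G$ consist of the multiplications by $e^v$ with $\ell(v)=0$. This is the
group of \cite{VOCH}: the generators listed there are the multiplications by a
basis of $\ker\ell$. It preserves the signs of the base variables, and the sign
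of $w$ in case 1. By \eqref{eq:log} it preserves $t$, and $F_0$ obeys
\eqref{eq:law}; both facts extend to $t=0$ by continuity. If $t(X)=t(Y)\ne0$,
then $Y=Xe^v$ with $v=\log Y-\log X\in\ker\ell$. On the level set $t=0$ in cases
1, 2, the group scales the base variables independently, so this set is an orbit
too.

\paragraph{Nonabelian groups.}
Define linear maps $NX=(y,z,0,0)$, $DX=(2x,y,0,\gamma w)$ and $LX=(2x,y,0,2z)$.
They satisfy $[D,N]=[L,N]=N$. The Lie algebra of $G$ is spanned by the identity,
$N$, and either $D$ (case 5) or $L$ (case 6). The maps $e^{sN},e^{sD},e^{sL}$
send $(u,y,z,w)$ to
\[
 (u,y+sz,z,w),\qquad (e^{2s}u,e^sy,z,e^{\gamma s}w),\qquad
 (e^{2s}u,e^sy,z,w+2sz).
\]
Like the homotheties, they preserve $t$ and multiply $e^{-F_0}$ by their
determinants, which are $1$, $e^{(3+\gamma)s}$ and $e^{3s}$. Normalizing $z=1$,
$y=0$, $u=1$ in turn moves any point of $\Omega$ to $X(t)$.

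In all six cases $dt\ne0$, apart from the axis $t=0$ in case 2. Hence the other
orbits are hypersurfaces with tangent spaces $\ker dt$, and (a) is proved.

\section{Reduction of the Monge--Amp\`ere Equation}

By (a) and \eqref{eq:law}, the canonical barrier has the form $F=F_0+\phi(t)$
with $\phi$ smooth. Conversely, every function of this form obeys \eqref{eq:law}
for $g\in G$, in particular for homotheties. By Lemma~\ref{lem:pos}, part (b)
follows once we translate the conditions $F|_{\partial K}=+\infty$ and
$\det F''=e^{2F}$ into conditions on $\phi$.

\begin{lemma}[Boundary condition]\label{lem:bc}
The function $F=F_0+\phi(t)$ tends to $+\infty$ at $\partial K$ if and only if
\eqref{eq:bc} holds.
\end{lemma}
\begin{proof}
Suppose $F|_{\partial K}=+\infty$. At a finite open end of $I$ use
$F(X(t))=\phi(t)$. At the infinite end in cases 3, 4, 6 use the points
$(-1,1,z,1)$, $(-1,1,z,0)$, $(\frac12,0,z,-1)$ with $z\downarrow0$. They
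approach $\partial K$ with $z|t|\to1$, so $F=\phi(t)-k\log z=\psi(t)+o(1)$.

Conversely, assume \eqref{eq:bc}. Write $F=\psi(t)-\sum_i a_i\log b_i$, where
$a_i>0$ and the $b_i$ are the base variables, with $z$ replaced by $z(1+|t|)$ if
$k>0$. Take a convergent sequence in $\Omega$ on which $F$ is bounded above.
Each summand of $F$ is bounded below on it, by \eqref{eq:bc}, \eqref{eq:bounds}
and $u\le2x$. So each summand is bounded. Hence $t$ stays in a compact subset of
$I$, the base variables stay away from zero, and the limit lies in $\Omega$.
\qed
\end{proof}

\subsection{Abelian models}

By \eqref{eq:log}, $F=-\log|\det X|+\varphi(\ell(\log X))$. Expand
$F(X(\mathbf 1+v))$ using $\log(\mathbf 1+v)=v-\frac12v^2+O(|v|^3)$ and
$\log\det=\tr\log$. The quadratic terms give
\begin{equation}\label{eq:hess}
 F''[Xv,Xv]=Q_\xi(v,v)+\frac{d\xi}{d\tau}\,\ell(v)^2,\qquad
 Q_\xi(v,v'):=\tr(vv')-\xi\,\ell(vv').
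\end{equation}
For $v=(x,y,z,w)$, the values of $Q_\xi(v,v)$ in cases 1--4 are
\begin{gather*}
 (1+\xi/p)x^2+(1+\xi/q)y^2+(1+\xi/r)z^2+(1-\xi)w^2,\\
 (1+\lambda\xi)x^2+(1+(1-\lambda)\xi)y^2+(2-\xi)(z^2-w^2),\\
 2\xi xz+(2+(1+a)\xi)z^2+(1-\xi)y^2+(1-a\xi)w^2,\\
 2\xi xz+(3+\xi)z^2+(1-\xi)y^2-2\xi w^2 .
\end{gather*}
In the last two forms the $(x,z)$-block has determinant $-\xi^2$, and everything
else is diagonal. So $\det Q_\xi=-P(\xi)$, with $P$ as in \eqref{eq:P}.

\begin{lemma}[Determinant identity]\label{lem:det}
Let $\ell$ be a linear form with $\ell(\mathbf 1)=0$ on a finite-dimensional
commutative associative real algebra with unit. Define $Q_\xi$ as in
\eqref{eq:hess}, and suppose $P(\xi)=-\det Q_\xi$ is not identically zero. Then
$P'(\xi)/\xi$ is a polynomial, and for all $\xi,\eta\in\R$
\[
 \det(Q_\xi+\eta\,\ell\otimes\ell)=\frac{P'(\xi)}{\xi}\,\eta-P(\xi).
\]
\end{lemma}
\begin{proof}
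The left side is a polynomial, so we may assume $\xi P(\xi)\ne0$. Choose $b$
with $Q_\xi(b,\cdot)=\ell$. By the matrix determinant lemma, the left side is
$-P(\xi)(1+\eta\,\ell(b))$. Since $\ell(vv')=Q_\xi(b,vv')=Q_\xi(bv,v')$, we have
$Q_{\xi+s}(v,v')=Q_\xi((\mathbf 1-sb)v,v')$. Hence
$P(\xi+s)=P(\xi)\det(\mathbf 1-sb)$ and $P'=-P\tr b$. Finally,
$0=\ell(\mathbf 1)=Q_\xi(b,\mathbf 1)=\tr b-\xi\,\ell(b)$. Therefore
$-P\,\ell(b)=P'/\xi$. \qed
\end{proof}

Taking determinants in \eqref{eq:hess}, we see that $(\det X)^2\det F''$ is the
left side of \eqref{eq:ode}. Also $(\det X)^2e^{2F}=U^2$. So $\det F''=e^{2F}$
is equivalent to \eqref{eq:ode}, the set $t=0$ being covered by continuity. This
proves (b) in cases 1--4.

\subsection{Nonabelian models}

By equivariance it suffices to work at $X=X(t)$, where $F=\phi$. Let
$e_x,e_y,e_z,e_w$ be the standard basis. Put
$A=D-\gamma\,\mathrm{id}=\diag(2-\gamma,1-\gamma,-\gamma,0)$ in case 5 and $A=L$
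in case 6. Then $Ae_w=0$, and the basis $e_y=NX$, $X$, $AX$, $e_w$ has
determinant $\pm1$. Since $F$ is even in $y$, the vector $e_y$ is
$F''$-orthogonal to the other three. We have $F''[e_w,e_w]=\ddot\phi$, and
\eqref{eq:euler} supplies the rest of the Gram matrix. With $m=-F'[e_x]$ and
$\nu=-F'[A^2X]$,
\[
 \det F''=m\det\begin{pmatrix}4&\tr A&-\dot\phi\\ \tr A&\nu&0\\
 -\dot\phi&0&\ddot\phi\end{pmatrix}
 =m\big[(4\nu-(\tr A)^2)\ddot\phi-\nu\dot\phi^2\big].
\]
In case 5 we have $m=3+\gamma+\gamma t\dot\phi$, $\tr A=3(1-\gamma)$ and
\[
 A^2X=2(1-\gamma)AX+\gamma(2-\gamma)(X-te_w).
\]
By \eqref{eq:euler}, $\nu=6(1-\gamma)^2+\gamma(2-\gamma)(4+t\dot\phi)$, which
gives \eqref{eq:ode5}. In case 6 we have $m=2\dot\phi+3$, $\tr A=3$ and
$A^2X=2e_x$. So $\nu=2m$, which gives \eqref{eq:ode6}. Part (b) is proved.

\subsection{The first integral}

Since $dU/d\tau=\xi U$,
\[
 \frac{d}{d\tau}\Big(\frac PU-U\Big)
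 =\frac\xi U\Big(\frac{P'}{\xi}\frac{d\xi}{d\tau}-P-U^2\Big).
\]
Thus \eqref{eq:ode} implies \eqref{eq:first}, and the converse holds where
$\xi\ne0$. In case 1 the constant is the same on both sides of $t=0$, because
$(\xi-1)/U=\dot\phi e^{-\phi}$ is continuous.

On an interval where $c^2+4P(\xi)>0$, the function
$R=2U+c=\pm\sqrt{c^2+4P(\xi)}$ has constant sign, and \eqref{eq:ode} reads
$(P'/\xi)\,d\xi/d\tau=UR\ne0$. So $\xi$ can serve as a parameter, and
\begin{equation}\label{eq:local}
 U=\frac{R-c}2,\qquad
 \tau=\int\frac{P'\,d\xi}{\xi UR}
 =\int\frac{P'}{2\xi P}\Big(1+\frac cR\Big)d\xi .
\end{equation}
Conversely, let $\xi\ne0$ range over an interval where $U$, $R$, $P'$ do not
vanish. Then \eqref{eq:local} gives $dU/d\xi=P'/R$, so $d\log|U|/d\tau=\xi$, and
it defines a solution. For $c=0$ it becomes
\begin{equation}\label{eq:zero}
 U^2=P(\xi),\qquad 2\,\frac{d\tau}{d\xi}=\frac{P'(\xi)}{\xi P(\xi)} .
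\end{equation}
By (b), to find the canonical barrier it remains to exhibit one smooth solution
on $I$ that satisfies \eqref{eq:bc}.

\subsection{Exponential cones}

Take $\xi=-1/\kappa$ with $\kappa>0$ in \eqref{eq:zero}. Then
$2\,dt/d\kappa=\sum_\theta(1+\theta\kappa)^{-1}$, where $\theta$ runs over the
roots of $P$. These are $0,0,1,1/a$ in case 3 and $0,0,0,1$ in case 4. We
obtain, respectively,
\begin{align}
 2t&=2\kappa+\log(1+\kappa)+a\log(1+\kappa/a),&
 e^{2\phi}&=(1+\kappa)(a+\kappa)/\kappa^4,\label{eq:sol3}\\
 2t&=3\kappa+\log(1+\kappa),&
 e^{2\phi}&=2(1+\kappa)/\kappa^4.\label{eq:sol4}
\end{align}
In both cases $t$ increases from $0$ to $\infty$, and $\phi\to+\infty$ as
$\kappa\to0$. Since $t\ge\kappa$, we have $t^2e^\phi\ge\kappa$ in case 3 and
$t^3e^\phi\ge\kappa^{3/2}$ in case 4. So \eqref{eq:bc} holds.

\subsection{Power cones}

Let $(\lambda_i)$ be $(1/p,1/q,1/r)$ in case 1 and $(\lambda,1-\lambda)$ in
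case 2. Then $P=(\xi-j)^j\prod_i(1+\lambda_i\xi)$ and $\sum_i\lambda_i=1$, so
\[
 \frac{P'}{\xi P}=\frac1{\xi-j}-\sum_i\frac{\lambda_i}{\xi+1/\lambda_i}.
\]
(In case 2, inserting this and $d\xi/d\tau=t\dot\phi+t^2\ddot\phi$ into
\eqref{eq:ode} and dividing by $t^4$ gives the form of the ODE printed in
\cite{VOCH}.) With $\xi=j+\zeta^2$, the system \eqref{eq:zero} is solved by
\begin{equation}\label{eq:sol12}
 t=\zeta\prod_i\big(\zeta^2+j+1/\lambda_i\big)^{-\lambda_i/2},\qquad
 e^{2\phi}=\prod_i\lambda_i\big(\zeta^2+j+1/\lambda_i\big)^{1+j\lambda_i},
\end{equation}
where $\zeta\in\R$ in case 1 and $\zeta\ge0$ in case 2. As a function of
$\zeta^2\in[0,\infty)$, $t^2$ increases from $0$ to $1$ with positive
derivative. Hence $\phi$ is a smooth function of $t^2$, and $\phi\to+\infty$ as
$|t|\to1$. This settles case 2, and case 1 with $\alpha=\beta=1$.

For general $\alpha,\beta$ in case 1 we use $U$ as the parameter. The cubic $P'$
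has two negative roots by Rolle's theorem, counted with multiplicity, so its
root $0$ is simple and $P'>0$ on $(0,\infty)$. Also $P(0)=-1$. For $|c|<2$ and
$U\in\R$, equation \eqref{eq:first} therefore has a unique positive root
$\xi_c(U)$. This root is smooth, equals $1$ at $U=0$, and grows like
$|U|^{1/2}$. Put
\begin{equation}\label{eq:sol1}
 \phi=\phi_0+\int_0^U\Big(1-\frac1{\xi_c(s)}\Big)\frac{ds}s,\qquad
 t=Ue^{-\phi},\qquad U\in\R .
\end{equation}
Then $dt/dU=e^{-\phi}/\xi_c>0$ and $d\tau/dU=1/(U\xi_c)$. So $\phi(t)$ is
smooth, $\xi=\xi_c$, and \eqref{eq:ode} holds. As $d\tau/dU$ is integrable at
$\pm\infty$, the range of $t$ is a bounded interval $(-\alpha',\beta')$, and
$\phi=\log(U/t)\to+\infty$ at both ends. From $\xi_c(-s)=\xi_{-c}(s)$ we get
\[
 \log\frac{\beta'}{\alpha'}
 =\int_0^\infty\Big(\frac1{\xi_c(s)}-\frac1{\xi_{-c}(s)}\Big)\frac{ds}s .
\]
The right side is continuous, odd and strictly decreasing in $c$. It tends to
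$+\infty$ as $c\downarrow-2$ by monotone convergence, because $P''(0)>0$ gives
$\xi_{-2}(s)=O(|s-1|)$ near $s=1$. So exactly one $c\in(-2,2)$ gives
$\beta'/\alpha'=\beta/\alpha$, and it has the sign of $\alpha-\beta$. Exactly
one $\phi_0$ then gives $\beta'=\beta$. This completes the proof of
Theorem~\ref{thm:main}. \qed

\section{Conclusion}

The four abelian reductions of \cite{VOCH} are instances of one identity in a
commutative algebra, and they are integrable because $\ell(\mathbf 1)=0$, that
is, because $G$ contains the homotheties. The two nonabelian reductions share
one Gram matrix. In all six cases the canonical barrier is characterized by a
scalar boundary-value problem with no positivity constraint. The abelian
problems are solved with all constants determined. As in \cite{VOCH}, no closed
form is claimed for the nonabelian ones.

\end{document}
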